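# Beyond Sample Size: The Worst-Case Error of A/B Testing with Unequal Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimentation platforms audit their tests by repeatedly splitting the same users into two groups and counting false positives. With skewed data and unequal allocation, Welch's $t$-test can fail this audit in one tail. We determine how badly it can fail on any data set. For every allocation ratio $k\ge5$ and all sufficiently large samples, we find the exact maximum of the one-tail error at the nominal two-sided 5% level. Four equal outliers attain it, and it converges to $(k/(k+1))^4$. For a general critical value $t$ and large $k$, the limit is $(k/(k+1))^{\lceil t^2\rceil}$. This formula holds up to $t^2=e^{(1-o(1))k}$ and fails beyond $e^{(1+o(1))k}$. It rests on a self-normalized extension of the Manickam–Miklós–Singhi inequality. As a consequence, a recently proposed Edgeworth correction has a strictly larger worst-case error than the test it corrects.

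## 1 Introduction

Online platforms usually decide whether to launch a strategy with Welch's $t$-test. The two directions of rejection lead to different decisions, so the Type I error matters in each tail separately. Traffic is also often split unequally, to limit exposure to a risky change.

Gong et al. [1] showed how skewness and the allocation ratio $k$ together distort the two tails. They derived a minimum sample size for the $t$-test and proposed an Edgeworth-corrected $p$-value for smaller experiments. They also report that the threshold can reach hundreds of millions of users. Many experiments therefore run far below it, where the expansion gives no guarantee. This raises the question we study: **for a given allocation ratio, how large can the error in one tail be?**

A simple example gives a lower bound. Suppose that four users have outcome 1 and all others have outcome 0. If all four fall in the larger group, the statistic exceeds 2. Under a 90/10 split this happens with probability about $0.9^4=0.656$, however large the experiment is. Chen, Kiesel and Woody [2] give this example. They also prove upper bounds, but only for equal allocation.

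A matching upper bound must cover outliers of both signs and all sizes, mixed with arbitrary smaller outcomes. Under equal allocation, the denominator of the statistic is asymptotically fixed and inequalities for random signs apply. Under unequal allocation, the denominator can change by a factor of $k$ with the assignment.

We make three contributions.

- We find the exact worst-case one-tail error at levels 0.05 and 0.10 for every $k\ge5$ and all large samples. This covers every level and allocation ratio in the experiments of [1].
- For large $k$, we extend the formula to an exponentially long range of critical values, and we show that the exponent of this range is optimal. This gives the critical values that are valid for all data sets.
- We prove that the Edgeworth correction of [1] increases the worst-case error.

## 2 Related Works

### 2.1 The $t$-Test with Skewed and Heavy-Tailed Data

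Boos and Hughes-Oliver [3] and Gong et al. [1] relate the required sample size to skewness. Novak [4] shows that the normal approximation to Student's statistic is not uniform over distributions.

The closest work is [2], which characterizes the limits of the statistic in randomized experiments where a few units dominate. For equal allocation and constant effects, it bounds the limiting two-sided error by $3.18\alpha$, using the inequality of Bentkus and Dzindzalieta [5]. Its Proposition 4.3(a) evaluates data sets with several equal outliers at any allocation. Our lower bounds use these same data sets. Our contribution is the matching upper bounds.

### 2.2 Tail Bounds for Weighted Bernoulli Sums

Efron [6] reduced the $t$-test under symmetry to sums of random signs. Pinelis [7] treats asymmetric variables by changing the denominator. General self-normalized inequalities [8, 9] keep the denominator and control exponential rates, but do not give exact maxima.

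Two exact results are close to ours. Keller and Klein [10] proved Tomaszewski's conjecture that a sum of random signs exceeds its standard deviation with probability at most $1/4$. Fan and Chen [11] proved the Manickam–Miklós–Singhi (MMS) conjecture [12] on nonnegative subset sums, whose link to Bernoulli sums is discussed in [13, 14]. In our setting, the MMS theorem is the case of critical value zero, and we use it as a tool.

## 3 Preliminaries

### 3.1 The $t$-Test under Random Assignment

Fix outcomes $y=(y_1,\dots,y_N)\in\mathbb R^N$. A uniformly random set of $n_x$ users forms the control group $X$, and the other $n_y=N-n_x$ form the treatment group $Y$. Outcomes do not depend on the assignment, as in an A/A test. As in [1],
$$
T=\frac{\bar Y-\bar X}{\sqrt{\hat\sigma_x^2/n_x+\hat\sigma_y^2/n_y}},
$$
where the sample variances have divisors $n_x$ and $n_y$. If the denominator vanishes, $T$ is $+\infty$, $0$ or $-\infty$ according to the sign of the numerator.

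We let $N\to\infty$ with $n_y/n_x\to k\in[1,\infty)$. The case $k<1$ follows by exchanging the groups. Write
$$
p=\frac1{k+1},\qquad q=\frac k{k+1},\qquad z_\beta=\Phi^{-1}(\beta).
$$

### 3.2 Worst-Case Error and Problem Statement

Our object is
$$
W_N(t)=\max_{y\in\mathbb R^N}\Pr(T>t).
$$
Replacing $y$ by $-y$ shows that the left tail has the same maximum. Upper bounds on $W_N$ also hold when both groups are i.i.d. from one arbitrary distribution, by conditioning on the pooled sample.

Suppose that $y$ consists of $j$ ones and $N-j$ zeros. If all the ones fall in $Y$, then $T^2=jn_y/(n_y-j)>j$. Writing $(n)_j=n(n-1)\cdots(n-j+1)$, we obtain
$$
W_N(t)\ge \frac{(n_y)_j}{(N)_j}\longrightarrow q^j,\qquad j=\lceil t^2\rceil,\quad t>0. \tag{1}
$$
The problem is to decide when (1) is sharp.

We also use an independent model. Let $\xi_1,\xi_2,\dots$ be independent, equal to $1$ with probability $q$ and to $-k$ with probability $p$. They have mean $0$ and variance $k$. For finitely many real weights $a_i$, put
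$$
S=\sum_i a_i\xi_i,\qquad V=\Big(\sum_i a_i^2\xi_i^2\Big)^{1/2}.
$$

## 4 Methodology

### 4.1 Exact Worst-Case Error at Conventional Levels

**Theorem 1.** *Let $k\ge5$, and let $(\alpha,j)$ be $(0.05,4)$ or $(0.10,3)$. For all sufficiently large $N$,*
$$
W_N(z_{1-\alpha/2})=\frac{(n_y)_j}{(N)_j}.
$$

The identity has no remainder term and makes no assumption on the data. At the 5% level, no data set produces more false positives in one tail than four equal outliers do.

The delicate case is a data set close to this example. Small outcomes can create new rejections when an outlier falls in the control group. They can also remove rejections when no outlier does. The proof shows that the loss is always at least the gain, even when both are extremely small.

### 4.2 General Critical Values

**Theorem 2.**

*(1) For every $\epsilon\in(0,1)$ there is $k_0$ such that, for all $k\ge k_0$, all integers $1\le j\le e^{(1-\epsilon)k}$ and all real weights,*
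$$
\Pr\big(S>\sqrt{j-1}\,V\big)\le q^j. \tag{2}
$$
*Consequently, $W_N(t)\to q^{\lceil t^2\rceil}$ whenever $t>0$ and $\lceil t^2\rceil\le e^{(1-\epsilon)k}$.*

*(2) For every $k\ge1$ and $t>0$ with $\lceil t^2\rceil\ge ke^{k+4}$,*
$$
\liminf_{N\to\infty}W_N(t)>q^{\lceil t^2\rceil}.
$$

Inequality (2) is attained by $j$ equal positive weights. For $j=1$ it is the Bernoulli form of the MMS theorem. For $k=1$ and $j=2$, which our proof does not cover, the same formula is Tomaszewski's inequality.

**Corollary.** *Fix $\alpha\in(0,1)$ and let $J=\lceil\log(2/\alpha)/\log(1+1/k)\rceil$. For all sufficiently large $k$, a critical value $t>0$ satisfies $\limsup_N W_N(t)\le\alpha/2$ if and only if $t^2>J-1$.*

Necessity follows from (1) and holds for every $k$. Sufficiency follows from Theorem 2 with $j=J=O(k)$ and monotonicity in $t$. Validity for all data sets thus requires a critical value of about $\sqrt{k\log(2/\alpha)}$.

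### 4.3 Worst-Case Error of the Edgeworth Correction

The correction of [1] replaces $\Phi$ by
$$
\hat G(x)=\Phi(x)+\Phi'(x)\Big\{\frac{\hat\gamma_D}{6}(2x^2+1)+\frac{\hat\tau_D-3}{12}(x^3-3x)-\frac{\hat\gamma_D^2}{18}(x^5+2x^3-3x)+r_N(x)\Big\},
$$
truncated to $[0,1]$. Here $\hat\gamma_D$ and $\hat\tau_D$ are the skewness and kurtosis of $\bar Y-\bar X$, computed from the sample central moments of the two groups. The explicit term $r_N(x)$ is $O(N^{-1})$ for bounded $x$, uniformly in the data. The corrected $p$-value is $p_c=2\min\{\hat G(T),1-\hat G(T)\}$.

**Theorem 3.** *Under the conditions of Theorem 1,*
$$
\liminf_{N\to\infty}\max_y\Pr(p_c<\alpha,\ T>0)\ \ge\ q^{j-1}\ >\ q^j=\lim_{N\to\infty}W_N(z_{1-\alpha/2}).
$$

The reason is that outliers in the larger group make $\hat\gamma_D$ positive, whereas the skewness of $\bar Y-\bar X$ over assignments is negative. The correction then moves the $p$-value in the wrong direction, and one outlier fewer suffices for rejection. This is consistent with [1], whose expansions concern a fixed distribution. The data sets here have skewness of order $\sqrt N$.

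## 5 Numerical Results

Table 1 evaluates the formulas at the allocation ratios used in [1]. No simulation is involved.

**Table 1.** Limiting worst-case error in one tail, whose nominal value is $\alpha/2$. The last column is a lower bound on any critical value with worst-case error at most 0.025.

| $k$ | $t$-test, $\alpha=0.05$ | Corrected, at least | $t$-test, $\alpha=0.10$ | Corrected, at least | Critical value |
|---|---|---|---|---|---|
| 5 | 0.482 | 0.578 | 0.579 | 0.694 | 4.47 |
| 9 | 0.656 | 0.729 | 0.729 | 0.810 | 5.91 |
| 10 | 0.683 | 0.751 | 0.751 | 0.826 | 6.16 |
| 99 | 0.961 | 0.970 | 0.970 | 0.980 | 19.15 |

For comparison, under equal allocation and $\alpha=0.05$, the limiting worst case lies between $1/16$ and $0.080$, by (1), Lemma 1 below and [5].

## 6 Conclusion

For $k\ge5$, the largest one-tail A/A error of Welch's test at the two conventional levels is the probability that three or four specified users all fall in the larger group. For large $k$, the same description holds over an exponentially long range of critical values. The plug-in Edgeworth correction makes this worst case larger.

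We have not made the sample size in Theorem 1 or the constant $k_0$ in Theorem 2 explicit. We expect the limit in Theorem 1 at the 5% level to hold also for $1\le k<5$, but have not proved it. The exact two-sided maximum also remains open.

## References

1. J. Gong, C. Wang, H. Li, J. Ma, H. Li and X. He. Beyond normality: Reliable A/B testing with non-Gaussian data. arXiv:2510.23666.
2. X. Chen, J. W. Kiesel and J. R. Woody. Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.
3. D. D. Boos and J. M. Hughes-Oliver. How large does $n$ have to be for $Z$ and $t$ intervals? *Amer. Statist.* 54 (2000).
4. S. Y. Novak. On the T-test. arXiv:2012.14530.
5. V. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21 (2015).
6. B. Efron. Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64 (1969).
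7. I. Pinelis. Student's $t$-test without symmetry conditions. arXiv:math/0606160.
8. Q.-M. Shao. Self-normalized large deviations. *Ann. Probab.* 25 (1997).
9. V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32 (2004).
10. N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. *Adv. Math.* 407 (2022).
11. L. Fan and Y. Chen. A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040.
12. N. Manickam and N. M. Singhi. First distribution invariants and EKR theorems. *J. Combin. Theory Ser. A* 48 (1988).
13. A. Milojević and B. Sudakov. On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287.
14. The sharp uniform constant in the Manickam–Miklós–Singhi problem. arXiv:2612.40513.
15. J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5 (1960).
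16. R. A. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16 (2007).
17. P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* 18 (1987).
18. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983).
19. J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.* 52 (1974).

## Appendix A. Proofs

### A.1 Tools

We use the MMS theorem in two forms. Each also holds for the lower tail, by changing signs.

- Given $m\ge4s$ real numbers, the sum over a uniform $s$-subset is at least its expectation with probability at least $s/m$ [11, Theorem 1.1].
- If the $B_i$ are independent Bernoulli($\pi$) variables with $\pi\le1/4$, then $\Pr(\sum u_i(B_i-\pi)\ge0)\ge\pi$ for all real $u_i$ [14, Corollary 1.2].

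Call an index *hit* if $\xi_i=-k$ or, in the finite model, if the user is in the control group.

Suppose that $\ell\le t^2$ summands are deleted from $S$, and let $S',V'$ be formed from the others. By Cauchy–Schwarz,
$$
S-S'+\sqrt{t^2-\ell}\,V'\le\sqrt\ell\sqrt{V^2-V'^2}+\sqrt{t^2-\ell}\,V'\le tV.
$$
Hence
$$
S\ge tV\ \Longrightarrow\ S'\ge\sqrt{t^2-\ell}\,V', \tag{3}
$$
and the same holds with strict inequalities.

For nonconstant $y$, take the weights $a_i=y_i-\bar y$. Put $k_N=n_y/n_x$, and let $\xi_i^N$ be $1$ on the treatment group and $-k_N$ on the control group. Form $S_N,V_N$ from the $\xi_i^N$. The next lemma is a standard use of Hájek's coupling [15]; compare [2].

**Lemma 1.** *Fix $0<t<z$. For all large $N$ and all nonconstant $y$, $T>z$ implies $S_N>tV_N$. Moreover, $\Pr(T>z)\le\Pr(S>tV)+o(1)$, uniformly in $y$.*

*Proof.* Direct expansion gives $S_N=n_y(\bar Y-\bar X)$ and
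$$
n_y^2\Big(\frac{\hat\sigma_x^2}{n_x}+\frac{\hat\sigma_y^2}{n_y}\Big)=V_N^2-e_NS_N^2,\qquad e_N=\frac{n_y^2/n_x+n_x^2/n_y}{N^2}\to0.
$$
Thus $T>z$ implies $S_N>z(1+z^2e_N)^{-1/2}V_N$, which proves the first claim.

Normalize $\sum a_i^2=1$ and give the users independent uniform labels in $[0,1]$. Let the $n_x$ smallest labels form the control group, and let $\xi_i=-k$ when label $i$ is below $p$. The differences $d_i=\xi_i^N-\xi_i$ are exchangeable, and $Ed_1^2\to0$. Since $\sum a_i=0$,
$$
E(S_N-S)^2=Ed_1^2-Ed_1d_2\to0,\qquad E|V_N^2-V^2|\le E|(\xi_1^N)^2-\xi_1^2|\to0.
$$
These bounds do not depend on $y$, and $V\ge1$. The second claim follows. ∎

### A.2 Proof of Theorem 1

By (1), only the upper bound is needed, and we may assume that $y$ is nonconstant. Set $t^2=3.84$ if $j=4$ and $t^2=2.7$ if $j=3$, so that $t<z_{1-\alpha/2}$. Put $\delta=t^2-j+1$ and $A=(1-\delta)/\delta$. Thus $A=4/21$ or $3/7$, respectively.

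Order the weights as $a_1\ge\dots\ge a_N$, and let $\rho_i=(\sum_{l>i}a_l^2)^{1/2}$. For $i\le j$ this is positive, since $a_N<0$. Call the weights *concentrated* if $a_j>0$ and $\rho_j^2\le Aa_j^2$.

**Step 1: weights that are not concentrated.** We show that $\Pr(S\ge tV)$ is below $q^j$ by a positive amount depending only on $k$. Lemma 1 then gives the required bound for large $N$.

Table 2 lists constants $b_i,c_i,\zeta_i$. From them define
$$
H_i=\sum_{h=1}^i\frac{5\cdot1.2^{\,j-h}}{5+\big[(5-i+h)b_i+\sqrt{t^2-h+1}\sqrt{25b_i^2+1}\big]^2},\qquad w_i=\sum_{l=0}^{j-i-1}1.2^l,
$$
$$
\kappa_i=\frac{t(1-c_i\zeta_i)}6,\qquad G_i=\sqrt{(t-2\kappa_i/3)^2-i}+4.6\kappa_i.
$$

**Table 2.** Constants for Step 1. $H_i$ is rounded up and $G_i$ is rounded down.

| $j$ | $i$ | $b_i$ | $c_i$ | $\zeta_i$ | $w_i$ | $H_i$ | $G_i$ |
|---|---|---|---|---|---|---|---|
| 4 | 0 | – | 0.30 | 2.32 | 5.368 | 0 | 2.350 |
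| 4 | 1 | 0.31 | 0.34 | 2.04 | 3.64 | 0.273 | 2.067 |
| 4 | 2 | 0.36 | 0.40 | 1.72 | 2.2 | 0.467 | 1.725 |
| 4 | 3 | 0.435 | 0.42 | 1.34 | 1 | 0.574 | 1.346 |
| 4 | 4 | 0.46 | – | – | – | 0.795 | – |
| 3 | 0 | – | 0.38 | 1.91 | 3.64 | 0 | 1.938 |
| 3 | 1 | 0.41 | 0.44 | 1.58 | 2.2 | 0.187 | 1.616 |
| 3 | 2 | 0.48 | 0.45 | 1.20 | 1 | 0.322 | 1.236 |
| 3 | 3 | 0.50 | – | – | – | 0.531 | – |

The entries satisfy $H_j<5/6$ and, for $i<j$,
$$
b_{i+1}\le\frac{c_i}{\sqrt{1-c_i^2}},\qquad \kappa_i>0,\qquad G_i\ge\zeta_i,\qquad \zeta_i^2>w_i+H_i\Big(1+\frac{\zeta_i^2}5\Big). \tag{4}
$$

We split the weights at a critical index, in the manner of [16]. Let $i$ be the least index in $\{0,\dots,j-1\}$ with $a_{i+1}\le c_i\rho_i$, and let $i=j$ if there is none. Rescale so that $\rho_i=1$. If $i\ge1$, then $a_i>c_{i-1}\sqrt{a_i^2+1}$, so $a_i\ge b_i$. Put
$$
R=\sum_{l>i}a_l\xi_l,\qquad Q=\sum_{l>i}a_l^2\xi_l^2.
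$$
Then $ER=0$, $\operatorname{Var}R=k$ and $1\le Q\le k^2$.

*A hit among the first $i$ indices.* The first hit is at $h\le i$ with probability $q^h/k$. Delete the first $h-1$ summands. By (3), the event $S\ge tV$ forces
$$
R\ge x_h:=(k-i+h)b_i+\sqrt{t^2-h+1}\sqrt{k^2b_i^2+1}.
$$
Cantelli's inequality bounds the probability of this by $k/(k+x_h^2)$. Since $b_i>1/5$, the ratio $x_h/\sqrt k$ increases for $k\ge5$. Also $q^{-1}\le1.2$. Therefore
$$
\Pr(S\ge tV,\text{ some }h\le i\text{ is hit})\le q^jH_i/k. \tag{5}
$$

*No hit among the first $i$ indices, with $i<j$.* Let $v=(1+\sum_{l\le i}a_l^2)^{1/2}$. Concavity of the square root gives
$$
V=\sqrt{v^2+Q-1}\ge v+\frac{Q-1}{v+\sqrt{v^2+k^2-1}},\qquad Q-1=(k-1)\sum_{l>i}a_l^2(1-\xi_l).
$$
The ratio $(k-1)/(v+\sqrt{v^2+k^2-1})$ increases with $k$, and $1-\xi_l\ge0$. Using its value at $k=5$, we get
$$
tV\ge tv+\tau\sum_{l>i}a_l^2(1-\xi_l),\qquad \tau=\frac t6\big(\sqrt{v^2+24}-v\big)<2.
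$$
Hence $S\ge tV$ implies
$$
\sum_{l>i}(a_l+\tau a_l^2)\xi_l\ \ge\ x:=tv-\sqrt{i(v^2-1)}+\tau. \tag{6}
$$
Cauchy–Schwarz gives $\sqrt{v^2+24}\ge v/3+4.6$. It also gives $sv-\sqrt{i(v^2-1)}\ge\sqrt{s^2-i}$ for $s\ge\sqrt i$. Consequently
$$
x-c_i\zeta_i\tau\ge(t-2\kappa_i/3)v-\sqrt{i(v^2-1)}+4.6\kappa_i\ge G_i\ge\zeta_i,
$$
so $x\ge\zeta_i(1+c_i\tau)$.

For $l>i$ we have $-1\le a_l\le c_i$. The sum in (6) thus has variance at most $k(1+c_i\tau)^2$, and Cantelli's inequality bounds the probability of (6) by $k/(k+\zeta_i^2)$. Since $kq^{i-j}\le k+w_i$, adding (5) yields
$$
\frac{\Pr(S\ge tV)}{q^j}\le\frac{k+w_i}{k+\zeta_i^2}+\frac{H_i}k=1-\frac{\zeta_i^2-w_i-H_i(1+\zeta_i^2/k)}{k+\zeta_i^2}.
$$
This is less than 1 by (4).

*No hit among the first $i$ indices, with $i=j$.* The weights are not concentrated, so $Aa_j^2<1$. Equivalently, $a_j<\sqrt{\delta(a_j^2+1)}$. By (3), the event $S\ge tV$ forces $a_j+R\ge\sqrt{\delta(a_j^2+Q)}$, and hence $R>0$. The MMS theorem gives $\Pr(R>0)\le1-p$. With (5),
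$$
\Pr(S\ge tV)/q^j\le1-p+H_j/k<1,
$$
because $H_j<5/6\le q=kp$. This completes Step 1.

**Step 2: concentrated weights.** We now work in the finite model. All error terms are uniform in $y$.

Rescale so that $a_j=1$. Let $N'=N-j$, let $\bar a$ be the mean of $a_{j+1},\dots,a_N$, and put $R=\sum_{l>j}a_l\xi_l^N$. We have $|\bar a|\le\sqrt{A/N'}$ and $\sum_{l>j}\xi_l^N=-\sum_{l\le j}\xi_l^N=O(1)$. Hence
$$
R=\tilde R+o(1),\qquad \tilde R=-(k_N+1)\sum_{l>j,\ l\text{ hit}}(a_l-\bar a).
$$
Given that exactly $h$ of the first $j$ users are hit, this sum runs over a uniform $(n_x-h)$-subset of the other $N'$ users. Write $R_h$ for $\tilde R$ under this law.

Suppose that $T>z_{1-\alpha/2}$, so $S_N>tV_N$. Apply (3), deleting $j-1$ of the first $j$ summands and keeping a hit one if there is any. This gives $R\ge\sqrt\delta-1$ if $h=0$, and $R\ge(1+\sqrt\delta)k_N$ if $h\ge1$. Since $\sqrt\delta>0.836$, for large $N$,
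$$
\Pr(T>z_{1-\alpha/2})\le\pi_0(1-\psi)+(1-\pi_0)\max_{1\le h\le j}\theta_h, \tag{7}
$$
where
$$
\pi_0=\frac{(n_y)_j}{(N)_j},\qquad\psi=\Pr(R_0\le-0.17),\qquad\theta_h=\Pr(R_h>1.83k_N).
$$

Fix $h\ge1$ and let $\theta'=\Pr(R_h>0.17k_N)$. We first compare $\theta'$ with $\psi$ by the disjoint-set argument of the MMS literature (see [11, Section 2]). After drawing the subset that defines $R_h$, draw a uniform $n_x$-subset of the remaining $n_y-j+h$ users. It defines a copy of $R_0$ with conditional mean $-R_hn_x/(n_y-j+h)$. On $\{R_h>0.17k_N\}$ this mean is below $-0.17$. For large $N$ we have $4n_x\le n_y-j+h\le n_y$, so the MMS theorem gives
$$
\theta'\le k_N\psi. \tag{8}
$$

Next let $f=(R_h-0.17k_N)_+$, viewed as a function of the subset $B$. The graph joining subsets that differ by one exchange has smallest positive Laplacian eigenvalue $N'$ [17]. Thus
$$
\operatorname{Var}f\le\frac1{N'}E\sum_{B'\sim B}\big(f(B)-f(B')\big)_+^2\le\frac{(k_N+1)^2\theta'}{N'}\sum_{j<l<m}(a_l-a_m)^2\le(k_N+1)^2A\theta'. \tag{9}
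$$

For a lower bound, put $\pi=\Pr(f=0)$. The MMS theorem gives $\pi\ge p+o(1)$, and $\operatorname{Var}R_h\le kA+o(1)$. By Chebyshev's inequality,
$$
\frac{\theta_h}\pi\le\frac{A(k+1)}{1.83^2k}+o(1)<0.16.
$$
Since $f>1.66k_N$ with probability $\theta_h$,
$$
\operatorname{Var}f\ge(1.66k_N)^2\frac{\pi\theta_h}{\pi+\theta_h}\ge\frac{(1.66k_N)^2}{1.16}\,\theta_h.
$$
Combining this with (8) and (9) gives
$$
\theta_h\le0.421\,A\,\frac{(k_N+1)^2}{k_N}\,\psi.
$$

Finally,
$$
\frac{1-\pi_0}{\pi_0}\cdot\frac{(k_N+1)^2}{k_N}\longrightarrow\sum_{l=2}^{j+1}q^{-l},
$$
which is at most $7.73$ for $j=4$ and $5.25$ for $j=3$. Multiplying by $0.421A$ gives at most $0.62$ and $0.95$, respectively. Hence $(1-\pi_0)\theta_h\le\pi_0\psi$ for large $N$, and (7) is at most $\pi_0$. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $k$ be sufficiently large and $R=\sum a_i\xi_i$ with all $a_i\le1$. Put $\psi=\Pr(R\le-1)$ and $\theta=\Pr(R>k)$.*

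*(a) $\theta\le C\sqrt k\,\psi$ for an absolute constant $C$.*

*(b) If $\psi<k^{-5}$, then $\Pr(R>2Mk)\le\psi^{M/2}$ for every integer $M\ge1$.*

*Proof.* (a) We first show that, for an absolute constant $c>0$,
$$
\psi\ge c\min\{\theta,1/k\}. \tag{10}
$$
The argument refines the partition averaging of [12].

Let $K=\lfloor k\rfloor-3$ and $s=k+1-K\in[4,5)$. Independently place each index in one of the buckets $1,\dots,K$, each with probability $p$, or in bucket $0$ with probability $sp$. Let $\Sigma_b$ be the total weight in bucket $b$, and define
$$
R_b=\sum_ia_i-(k+1)\Sigma_b\quad(b\ge1),\qquad R_0=s\sum_ia_i-(k+1)\Sigma_0.
$$
These variables sum to zero, and $R_1,\dots,R_K$ have the law of $R$. If one of $R_1,\dots,R_K$ exceeds $k$, then another of them is below $-1$, or else $R_0<-s$.

Retain each index of bucket $0$ with probability $1/s$, and regard the retained indices as hit. This gives a copy of $R$ with conditional mean $R_0/s$. The MMS theorem yields $\Pr(R_0<-s)\le s\psi$. Hence
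$$
\Pr\Big(\max_{b\ge1}R_b>k\Big)\le(K+s)\psi=(k+1)\psi.
$$

The bucket indicators of one index are negatively associated. This property survives multiplication by a common real number and addition of independent vectors [18]. So $R_1,\dots,R_K$ are negatively associated, and $\Pr(\max_{b\ge1} R_b\le k)\le(1-\theta)^K$. Thus $(k+1)\psi\ge1-e^{-K\theta}$, which proves (10).

Now let $I$ index the $\lfloor k\rfloor$ most negative weights, or all negative weights if there are fewer. Put
$$
D=\sum_{i\in I}|a_i|,\qquad b=\max\{1,\max_{i\notin I}|a_i|\},\qquad R'=\sum_{i\notin I}a_i\xi_i,\qquad\sigma^2=\operatorname{Var}R'.
$$
No index of $I$ is hit with probability at least $q^k\ge1/e$. Therefore $\psi\ge e^{-1}\Pr(R'\le D-1)$. There are three cases.

*Case 1: $\sigma^2\ge k^{3/2}b^2$.* Here $ER'^4\le3\sigma^4+k^2b^2\sigma^2\le4\sqrt k\,\sigma^4$. By Hölder's inequality, the negative part satisfies
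$$
ER'_-=\tfrac12E|R'|\ge\sigma/(4k^{1/4})\ge2.
$$
The Paley–Zygmund inequality gives $\Pr(R'\le-1)\ge1/(64\sqrt k)$.

*Case 2: $\sigma^2<k^{3/2}b^2$ and $D\ge\sqrt k\,b$.* Then $D-1\ge\sqrt k\,b/2$. Cantelli's inequality gives $\Pr(R'\le D-1)\ge1/(1+4\sqrt k)$.

*Case 3: $\sigma^2<k^{3/2}b^2$ and $D<\sqrt k\,b$.* If $b>1$, then $D\ge\lfloor k\rfloor b$, which is impossible. So $b=1$. Since $E(R-R')_+\le D$,
$$
\theta\le\Pr(R'>k/2)+\Pr(R-R'>k/2)\le\frac{4\sigma^2}{k^2}+\frac{2D}k\le\frac6{\sqrt k}.
$$
Now (10) gives $\psi\ge c\theta/(6\sqrt k)$.

Each case proves (a).

(b) By (a), $\theta\le k\psi<p^2$. If some $a_i<-1$, then hitting $i$ while the other summands have a nonnegative sum gives $R>k$. By the MMS theorem this has probability at least $p^2$, a contradiction. So every summand is at most $k$.

Start summing at any fixed index. If a partial sum exceeds $k$, then, given the first such time, the summands outside it have a nonnegative total with probability at least $p$. The probability of such a passage is therefore at most
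$$
\theta/p\le k(k+1)\psi\le\psi^{1/2}.
$$
Restart after each passage, as in [19]. Each passage gains at most $2k$, so $R>2Mk$ requires at least $M$ passages. Independence proves (b). ∎

**Lemma 3.** *Let $g(x)=2x-x^2$ and let $k$ be sufficiently large. Then $Ee^{\eta g(x\xi_1)}\le1$ in each of the following cases:*

*(a) $\mu>0$, $x\le\mu$ and $0<\eta\le1/(4\max\{1,k\mu\})$;*

*(b) $x\in\mathbb R$ and $\eta=p$.*

*Proof.* (a) If $x<-1$, both values of $g(x\xi_1)$ are negative. Otherwise $u=2\eta x\xi_1\ge-1/2$, and $e^{\eta g(x\xi_1)}\le e^{u-u^2}\le1+u$. Take expectations.

(b) For $x\le1/4$, apply (a) with $\mu=1/4$. For $x>1/4$, the expectation is at most
$$
qe^p+pe^{-pk^2/16}\le1-p^2/2+pe^{-pk^2/16}\le1.\qquad∎
$$

**Proof of part (1).** Appending sufficiently small positive weights preserves every outcome with $S>\sqrt{j-1}\,V$. We may therefore assume that $a_1\ge a_2\ge\cdots$ and $a_j=1$. Let $R=\sum_{i>j}a_i\xi_i$, with $\psi$ and $\theta$ as in Lemma 2.

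The set of hits among the first $j$ indices equals $B$ with probability $q^jk^{-|B|}$. Let $P_B$ be the conditional probability of $S>\sqrt{j-1}\,V$. Deleting $j-1$ summands in (3) gives
$$
P_\emptyset\le1-\psi,\qquad P_B\le\theta\quad(B\ne\emptyset).
$$
So it suffices to prove
$$
\sum_{B\ne\emptyset}k^{-|B|}P_B\le\psi. \tag{11}
$$

Let $L=\lfloor k^{1/3}\rfloor$, and call a nonempty $B$ *early* if $\min B\le j-L$. By Lemma 2(a), the other nonempty sets contribute at most
$$
\big((1+1/k)^L-1\big)\theta\le2Ck^{-1/6}\psi\le\psi/2.
$$

Put $\gamma=\epsilon/8$. We claim that, for large $k$,
$$
P_B\le\Pr(R>k\sqrt L/2)\quad\text{for early }B, \tag{12}
$$
$$
\sum_{B\text{ early}}k^{-|B|}P_B^{1-\gamma}\le k^{-6}. \tag{13}
$$
These claims imply (11). If $\psi\ge k^{-5}$, then (13) bounds the early contribution by $\psi/k$. If $\psi<k^{-5}$, then (12) and Lemma 2(b) with $M=\lceil2/\gamma\rceil$ give $P_B^\gamma\le\psi$. The early contribution is then at most $\psi k^{-6}$.

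*Proof of (12).* We use the variational form of self-normalization, as in [8]. On the event $S>\sqrt{j-1}\,V$, put $\lambda=\sqrt{j-1}/V$. Then $\sum_ig(\lambda a_i\xi_i)>j-1$. Since $g(x)=1-(1-x)^2$,
$$
Z(\lambda):=\sum_{i>j}g(\lambda a_i\xi_i)>\sum_{i\le j}(1-\lambda a_i\xi_i)^2-1. \tag{14}
$$
Let $h=\min B\le j-L$ and $x=\lambda a_h\ge\lambda$. Keeping only the indices $h,\dots,j$ on the right gives
$$
2\lambda R\ge Z(\lambda)>k^2x^2+L(1-x)_+^2\ge kx\sqrt L.
$$
The last step uses the arithmetic–geometric mean inequality if $x\le1/2$, and $\sqrt L\le k/2$ otherwise. This proves (12).

*Proof of (13).* Since $\|a\|_2\le V\le k\|a\|_2$, the range of $\lambda$ is covered by $O_\gamma(\log k)$ deterministic intervals $[\mu,\mu/(1-\gamma)]$. Fix one, and put
$$
x_i=\mu a_i,\qquad\eta_0=\max\Big\{p,\frac1{4\max\{1,k\mu\}}\Big\},\qquad\eta=(1-\gamma)^2\eta_0.
$$
For large $k$ we have $1/(2k)\le\eta\le1/4$ and $\eta\ge\eta_0/2$.

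The function $Z$ is concave with $Z(0)=0$, and the right side of (14) is positive when $B\ne\emptyset$. If $\lambda$ lies in our interval, it follows that $Z(\mu)\ge(1-\gamma)(\Delta_B-1)$, where
$$
\Delta_B=\sum_{i\in B}(1+kx_i)^2+\sum_{i\le j,\ i\notin B}\Big(1-\frac{x_i}{1-\gamma}\Big)_+^2.
$$
Lemma 3 gives $Ee^{\eta_0Z(\mu)}\le1$. By Markov's inequality and subadditivity of $u\mapsto u^{1-\gamma}$, the quantity $P_B^{1-\gamma}$ is at most the sum of $e^{-\eta(\Delta_B-1)}$ over the intervals.

Group the early sets by their least element. The contribution of one interval to (13) is then at most
$$
e^\eta\sum_{h\le j-L}v_h\prod_{h<i\le j}(u_i+v_i),\qquad u_i=e^{-\eta(1-x_i/(1-\gamma))_+^2},\quad v_i=\frac{e^{-\eta(1+kx_i)^2}}k. \tag{15}
$$

Call $i\le j$ *large* if $x_i\ge(1-\gamma)^2$, and *small* otherwise. For large $i$,
$$
u_i\le1,\qquad v_i\le e^{-(1-\gamma)^6pk^2}\le\omega:=e^{-(1-7\gamma)k}.
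$$
The assumption on $j$ gives $j\omega\le e^{-\gamma k}$.

For small $i$, we have $u_i\le e^{-\eta\gamma^2}$ and $1+kx_i\ge\max\{1,k\mu\}\ge1/(8\eta)$. So, for large $k$,
$$
v_i\le k^{-1}e^{-1/(64\eta)}\le64\eta/k,\qquad u_i+v_i\le e^{-\eta\gamma^2/2}.
$$

The large $h$ contribute at most $j\omega(1+\omega)^j\le2e^{-\gamma k}$ to the sum in (15). If $h$ is small, so is every later index. The small $h$ therefore contribute at most
$$
\frac{e^{-1/(64\eta)}}k\sum_{l\ge L}e^{-\eta\gamma^2l/2}\le\frac8{\gamma^2}\exp\Big(-\frac1{64\eta}-\frac{\eta\gamma^2L}2\Big)\le\frac8{\gamma^2}e^{-\gamma\sqrt{L/32}}.
$$
Both bounds decay faster than any power of $k$. Summing over the intervals proves (13), and hence (2).

For $j=\lceil t^2\rceil$, apply Lemma 1 with a threshold strictly between $\sqrt{j-1}$ and $t$. Together with (1) and (2), this gives $W_N(t)\to q^j$.

**Proof of part (2).** Let $j=\lceil t^2\rceil$, and let $y$ consist of $m=j+\lceil(k+1)^2\rceil$ ones and $N-m$ zeros. If none of the ones is hit, $T\to\sqrt m>t$. If exactly one is hit, $T$ has a positive limit whose square is
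$$
\frac{(m-1-k)^2}{m-1+k^2}>m-(k+1)^2\ge t^2.
$$
Thus $\liminf W_N(t)\ge q^m(1+m/k)$. This exceeds $q^j$, because
$$
q^{j-m}\le e^{((k+1)^2+1)/k}\le e^{k+4}<1+m/k.\qquad∎
$$

### A.4 Proof of Theorem 3

Let $y$ consist of $r=j-1$ ones and $N-r$ zeros. With probability tending to $q^r$, all the ones fall in $Y$. On this event the central moments of the control group vanish, and
$$
T\to\sqrt r,\qquad\hat\gamma_D\to r^{-1/2},\qquad\hat\tau_D-3\to r^{-1}.
$$
Substitution gives
$$
\hat G(T)\to\Phi(\sqrt r)+\Phi'(\sqrt r)\,\frac{3+11r-2r^2}{36\sqrt r}.
$$
For $r=3$ the limit lies in $(0.984,0.985)$, so eventually $p_c<0.032<0.05$. For $r=2$ it lies in $(0.970,0.971)$, so eventually $p_c<0.06<0.10$. The corrected test therefore rejects in the right tail with limiting probability at least $q^{j-1}$. Theorem 1 gives the comparison with the uncorrected test. ∎
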